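# On the Critical Width of Two-Layer Kolmogorov-Arnold Networks with First-Layer Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov-Arnold Networks (KANs) are usually narrow, but existing guarantees that gradient descent fits arbitrary labels require a width at least quadratic in the sample size $n$, together with an assumption on a kernel eigenvalue. This paper determines the width that is needed when only the first layer is trained.

Let $\rho$ be the largest ratio, over subsets of the data, of the number of samples to the number of inner B-splines active on them. Below width $\rho$, no frozen smooth outer layer can fit more than a null set of label vectors. At width $\tilde{\mathcal O}(d^2\rho)$, where $d$ is the input dimension, we prove that gradient descent converges linearly to zero loss for any bounded labels and any inputs that the basis distinguishes. The upper bound uses a random outer layer on a fine grid of radial basis functions and an input-dependent rescaling of the inner basis. It needs no eigenvalue assumption, no randomness in the data and no rescaling of the output. In fixed dimension, the worst-case critical width is therefore $\tilde\Theta(n^{1-1/d})$.

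## 1 Introduction

The Kolmogorov-Arnold theorem writes any continuous function of $d$ variables using $2d+1$ hidden units. Its inner functions are universal, and its outer functions depend on the target. KANs (Liu et al., 2025) turn this representation into a trainable model. A recent line of theory reverses the roles of the layers: it freezes random outer functions and trains the inner ones. How many hidden units does such a network need?

Gao & Tan (2025) proved linear convergence for wide two-layer KANs with both layers trained. They left open whether their width is sharp and what role the basis plays. Eshtehardian, Yassaee & Khalaj (2026), the starting point of this paper, analyze first-layer training. They state a sufficient width of $\tilde{\mathcal O}(d^2g^6n^2/\lambda_0^2)$, where $g$ is the number of basis functions and $\lambda_0$ is the least eigenvalue of the limiting tangent kernel. Both bounds deteriorate as the grid is refined. For the logistic loss, Wang et al. (2026a;b) obtain a width polylogarithmic in $n$ and polynomial in the inverse of a tangent-feature margin. For random labels and bounded features, however, that margin is $\mathcal O(n^{-1/2})$. Ni et al. (2026) report that spline KANs struggle to fit random labels in practice.

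For multilayer perceptrons, the width of Du et al. (2019) was reduced by Oymak & Soltanolkotabi (2020) and Polaczyk & Cyranka (2023), among others. Results with a nearly optimal number of parameters include approximate memorization (Daniely, 2020), kernel conditioning (Montanari & Zhong, 2022), and training of deep networks from a specially scaled initialization (Bombari et al., 2022). All three assume random inputs.

For KANs, random inputs miss the hard case. Samples that share a coordinate value compete for the same coefficients, however fine the grid is. We show that this competition is essentially the only obstacle to training. Our contributions are:

- We prove global linear convergence at a width nearly linear in an explicit measure of overlap between the inner features (Theorem 4.1).
- We identify the critical width of each dataset as a combinatorial density $\rho$, up to a factor $d^2$ and logarithms (Theorems 4.4 and 4.6).
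- We show that the worst-case critical width is $\tilde\Theta(n^{1-1/d})$ (Corollary 4.7).
- We develop a way to retain square-root cancellation along the whole training trajectory, which is what makes the upper bound nearly match the lower bound.

## 2 Preliminaries and Setup

### 2.1 The Two-Layer KAN Architecture

Let $\phi_1,\dots,\phi_g$ be the inner basis. For $b=(c,\nu)\in[d]\times[g]$, the sample $\boldsymbol x_i$ has feature $a_{ib}=\phi_\nu(x_{ic})$. Write $\boldsymbol a_i=(a_{ib})_b$. The network is

$$
f(\boldsymbol x_i)=\frac1{\sqrt m}\sum_{p=1}^m\psi_p(z_{pi}),\qquad z_{pi}=\sum_b\alpha_{pb}a_{ib},\qquad \psi_p(z)=\sum_{l=-G}^{G}\beta_{pl}\,\chi(z-l), \tag{1}
$$

where $\chi(z)=e^{-z^2/2}$ is the radial basis function of FastKAN (Li, 2024). Unit spacing of the outer grid is only a normalization. Using $\chi(z/h-l)$ amounts to replacing $\sigma$ and $\eta$ below by $\sigma/h$ and $\eta/h^2$.

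### 2.2 Training Dynamics in Overparameterized Models

Tangent-kernel proofs (Jacot et al., 2018; Du et al., 2019) usually bound the kernel over an entire ball around the initialization. This discards the signs of the outer coefficients and costs a polynomial factor in width. The cost can be avoided by centering the output and multiplying it by a large constant, which makes the model almost linear (Chizat et al., 2019). We keep the output (1) unchanged and control the kernel only along the trajectory.

### 2.3 Training Setup and Problem Formulation

1. **Initialization.** The coefficients are independent, with $\alpha_{pb}(0)\sim\mathcal N(0,\sigma^2)$ and $\beta_{pl}$ uniform on $\{-1,+1\}$.
2. **Training.** The signs $\beta$ are frozen. With residuals $r_j=y_j-f(\boldsymbol x_j)$, we iterate

$$
\alpha_{pb}(t+1)=\alpha_{pb}(t)-\eta\,\omega_b\,\frac{\partial\mathcal L}{\partial\alpha_{pb}},\qquad \mathcal L=\frac12\sum_{j=1}^n\xi_jr_j^2 . \tag{2}
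$$

The scales $\omega_b>0$ and sample weights $\xi_j\ge1$ are fixed. Using $\omega$ is the same as running ordinary gradient descent in the rescaled basis $\sqrt{\omega_b}\,\phi_\nu$ from the same initial function. Sample weights are optional and serve only to speed up convergence. We call the case $\omega\equiv1$, $\xi\equiv1$ *plain gradient descent*.

Throughout, $C$ denotes an absolute constant and $\delta\in(0,1)$ a failure probability.

## 3 The KAN Tangent Kernel

Assume $\boldsymbol a_j\ne0$ for all $j$, and define

$$
\Gamma_{ij}=\sum_b\omega_ba_{ib}a_{jb},\qquad K_{ij}=\frac{\Gamma_{ij}}{\Gamma_{jj}},\qquad \Lambda=\max_i\sum_j|K_{ij}|,\qquad \tau_j=\eta\,\xi_j\Gamma_{jj},\qquad\tau=\min_j\tau_j .
$$

We call $\Lambda\ge1$ the *overlap*. Put $z^0_{pi}=z_{pi}(0)$, $\zeta_{pi}(t)=z_{pi}(t)-z^0_{pi}$ and $v_j(t)=\tau_jr_j(t)$. Then (2) gives the exact recursions

$$
\zeta_{pi}(t+1)=\zeta_{pi}(t)+\frac1{\sqrt m}\sum_jK_{ij}\Psi_{pj}(t)v_j(t),\qquad \boldsymbol r(t+1)=\boldsymbol r(t)-\boldsymbol M(t)\boldsymbol v(t), \tag{3}
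$$

where $\Psi_{pj}(t)=\psi_p'(z^0_{pj}+\zeta_{pj}(t))$ and

$$
M_{ij}(t)=\frac{K_{ij}}m\sum_p\bar\Psi_{pi}(t)\Psi_{pj}(t),\qquad \bar\Psi_{pi}(t)=\int_0^1\psi_p'\big(z^0_{pi}+(1-u)\zeta_{pi}(t)+u\zeta_{pi}(t+1)\big)\,du .
$$

Let $\boldsymbol\Sigma=\operatorname{diag}(\Gamma_{jj})$. The matrix $\boldsymbol H(t)=\boldsymbol\Sigma^{-1/2}\boldsymbol M(t)\boldsymbol\Sigma^{1/2}$ is the normalized tangent kernel, with one derivative averaged over a step. We compare it with the diagonal matrix whose entries are

$$
h_i=\frac1m\sum_{p}\sum_{|l|\le G}\chi'(z^0_{pi}-l)^2 .
$$

**Proposition 3.1** (One-Step Descent). *Suppose that all $|z^0_{pi}|\le G-10$ and all $\tau_j\le1$. Then $0.8\le h_i\le0.9$. If also $\|\boldsymbol H(t)-\operatorname{diag}(h)\|_2\le1/20$, then $\mathcal L(t+1)\le(1-\tau/2)\mathcal L(t)$.*

The proof is in Appendix A.

## 4 Theoretical Analysis

We first prove convergence in terms of the overlap, and then show how small the overlap can be made.

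**Assumptions.**

1. **Bounded Labels.** The data are fixed before initialization, and $|y_i|\le1$.
2. **Local Basis.** The $\phi_\nu$ are nonnegative and sum to one. Those that are nonzero at any given point lie among $w$ consecutive indices. Moreover, $\gamma=\min_{i\ne j}\|\boldsymbol a_i-\boldsymbol a_j\|_2>0$.
3. **Fine Outer Grid.** We have $G\ge10+\sigma\sqrt{2d\log(8mn/\delta)}$, and one of the following holds:
   - (a) $\sigma\ge mn^2\log m/(\gamma\delta)$;
   - (b) $\sigma\ge m$, and the inner grid *resolves* the data: no $\phi_\nu$ is nonzero at two different values taken by the same coordinate.

B-splines of order $w$ on any knot sequence form a local basis, with $w=4$ in the cubic case. Any finite dataset is resolved by a fine enough grid.

### 4.1 Global Convergence

For $\kappa\ge1$, call $\alpha(0)$ *$\kappa$-scattered* if, for all $i,p,l$,

$$
|z^0_{pi}|\le G-10,\qquad \sum_j|K_{ij}|e^{-|z^0_{pj}-l|}\le\kappa,\qquad \frac1m\sum_{p'}\sum_{j\ne i}|K_{ij}|e^{-|z^0_{p'i}-z^0_{p'j}|/2}\le\kappa\sqrt{\frac\Lambda m}. \tag{4}
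$$

Informally, overlapping samples land in different parts of the outer grid. The next theorem allows any inner basis.

**Theorem 4.1** (Convergence at Width Nearly Linear in the Overlap). *Suppose that Assumption 1 holds, that $\alpha(0)$ is $\kappa$-scattered, and that all $\tau_j\le1$. Let $L=\log\big(3mndG\,\xi_{\max}/(\tau\delta)\big)$. If*

$$
m\ge(C\kappa L)^C\Lambda, \tag{5}
$$

*then with probability at least $1-\delta$ over $\beta$,*

$$
\mathcal L(t+1)\le\Big(1-\frac\tau2\Big)\mathcal L(t)\qquad\text{for all }t\ge0 .
$$

**Proof Sketch.** The triangle inequality bounds the increment of $\zeta$ in (3) by about $\Lambda/\sqrt m$, which is small only if $m\gg\Lambda^2$. Independent signs would give $\sqrt{\Lambda/m}$, but after one step each summand depends on many signs.

We measure this dependence by mixed differences in $\beta$ of order up to $\mathcal O(L^2)$. Signed sums of weakly dependent terms still cancel, and they are again weakly dependent, with one order lost. The loss prevents an induction over time. Instead, we regard the whole trajectory as a fixed point and approximate it by $L^2$ Picard iterations. Appendix B uses this to prove the following lemma, which gives the theorem by Proposition 3.1.

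**Lemma 4.2** (Kernel Stability over Time). *Under the hypotheses of Theorem 4.1, with probability at least $1-\delta$, for all $t\ge0$,*

$$
\max_{p,i}|\zeta_{pi}(t)|\le(\Lambda/m)^{1/8}\qquad\text{and}\qquad\|\boldsymbol H(t)-\operatorname{diag}(h)\|_2\le1/20 .
$$

Gaussian initialization provides the scattering, as shown in Appendix C.1.

**Lemma 4.3** (Initial Scattering). *Let Assumptions 2 and 3 hold, let $m\ge3w\Lambda$, and put $\kappa_0=\max_{i,j}|K_{ij}|$. With probability at least $1-\delta$, the initialization is $\kappa$-scattered, where $\kappa=C\kappa_0$ in case (a) and $\kappa=\kappa_0\big(C\log(3mnd/\delta)\big)^{d+1}$ in case (b).*

### 4.2 Data-Dependent Critical Width

For $S\subseteq[n]$, let $V(S)=\{b:a_{ib}\ne0\text{ for some }i\in S\}$. Define the *density* and the *maximum occupancy* by

$$
\rho=\max_{\emptyset\ne S\subseteq[n]}\frac{|S|}{|V(S)|},\qquad \Delta=\max_b\#\{i:a_{ib}\ne0\}.
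$$

Let $C_w$ denote constants depending only on $w$, and let $L_0=\log(3mndG/\delta)$. Write $\mathsf P=(C_wL_0)^{C}$ in case (a) of Assumption 3, and $\mathsf P=(C_wL_0)^{Cd}$ in case (b).

**Theorem 4.4** (Sufficient Width). *Let Assumptions 1–3 hold and set $\eta=1/d$. There are scales $\omega^*$, computed from the inner features alone, such that each of the following holds for all $t$ with probability at least $1-2\delta$.*

1. *If $m\ge d^2\rho\,\mathsf P$, $\omega=\omega^*$ and $\xi\equiv1$, then $\mathcal L(t+1)\le\big(1-\frac1{12w^2dn}\big)\mathcal L(t)$.*
2. *If $m\ge d^2\rho\,\mathsf P$, $\omega=\omega^*$ and $\xi_j=d/\Gamma_{jj}$, then $\mathcal L(t+1)\le\frac12\mathcal L(t)$.*
3. *If $m\ge\Delta\,\mathsf P$, plain gradient descent satisfies $\mathcal L(t+1)\le\big(1-\frac1{2w}\big)\mathcal L(t)$.*

**Proof Sketch.** We slow down crowded coefficients, so that each sample is fitted mainly through its less crowded ones. This is a smoothed form of the classical link between subgraph density and orientations of small degree (Hakimi, 1965). The next lemma makes it precise, and Theorem 4.1 then applies. Details are in Appendices C.2 and C.3.

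**Lemma 4.5** (Balancing). *Under Assumption 2, there are scales $\omega^*$ for which $\kappa_0\le C_w$, $\Lambda\le C_wd^2\rho$ and $1/(6w^2n)\le\Gamma_{jj}\le d$.*

The converse holds for every training algorithm.

**Theorem 4.6** (Necessary Width).

1. *If $m<\rho$, then for any fixed $C^1$ outer functions, the label vectors that can be fitted form a Lebesgue null set.*
2. *Let $S$ attain $\rho$, and suppose $m\le\rho/(C\log(3mnG))$. Fix any signs $\beta$ in (1), and draw independent uniform labels in $\{\pm1\}$. With probability at least $1-e^{-|S|/16}$, every $\alpha$ has mean squared error greater than $1/16$ on $S$.*

**Corollary 4.7** (Worst-Case Width). *Fix $d$ and $w$. For any $n$ distinct inputs and any inner grid that resolves them, parts 1 and 2 of Theorem 4.4 apply at a width*

$$
m=n^{1-1/d}\big(\log(3n/\delta)\big)^{\mathcal O(d)},
$$

*with $\sigma=m$ and $G=\tilde{\mathcal O}(m)$. Conversely, there are $n$ inputs on which any KAN of width $m<n^{1-1/d}/(2d)$ with frozen $C^1$ outer functions fits only a null set of label vectors, even if its inner functions are arbitrary.*

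Both statements are proved in Appendix D.

**Remark 1** (The Price of Freezing). With a trainable outer layer, one hidden unit can represent any labels. It suffices to place its pre-activations inside the outer grid at mutual distance at least 10, since the nearest centers then give a diagonally dominant linear system. The width $n^{1-1/d}$ is therefore a cost of first-layer training.

## 5 Comparison and Discussion

### 5.1 Parameter and Width Comparison

Table 1 lists guarantees for the square loss. The rows use different initializations and bases. The first row is converted to our notation, with $\lambda_0$ referring to the kernel without a factor $1/n$.

*Table 1: Width requirements for two-layer KANs.*

| Result | Width | Assumes $\lambda_0>0$ |
|---|---|---|
| Both layers (Gao & Tan, 2025) | $\tilde{\mathcal O}(g^9d^3n^4/\lambda_0^4)$ | Yes |
| First layer (Eshtehardian et al., 2026) | $\tilde{\mathcal O}(d^2g^6n^2/\lambda_0^2)$ | Yes |
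| First layer, plain (Theorem 4.4) | $\tilde{\mathcal O}(\Delta)$, with $\Delta\le n$ | No |
| First layer, rescaled basis (Theorem 4.4) | $\tilde{\mathcal O}(d^2\rho)$ | No |
| Lower bound (Theorem 4.6) | $\rho$ | No |

In our bounds a fine inner grid helps. For independent uniform inputs and uniform B-splines with $4\le2w\le g\le n$, a Chernoff bound gives $\Delta=\mathcal O(wn/g+\log(dg/\delta))$. Plain gradient descent then interpolates with $mdg=\tilde{\mathcal O}(dn)$ trained parameters.

Plain gradient descent is also nearly optimal on a resolved cubic lattice, where $\Delta=n^{1-1/d}$. Rescaling matters when occupancies are uneven. For example, resolved points on an axis-parallel line in the plane have $\Delta=n$ and $\rho\le1$.

### 5.2 Convergence Rate Comparison

Eshtehardian et al. (2026) take $\eta=\mathcal O(\lambda_0/(n^3d^2g^6))$ and interpret the resulting slow convergence as the cost of a smaller width. In our regime there is no such cost. The step size is $1/d$, and the rates in parts 2 and 3 of Theorem 4.4 do not depend on $n$ or $g$.

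## 6 Conclusion

For two-layer KANs with a frozen outer layer, the width needed to represent arbitrary labels also suffices to find them by gradient descent, up to a factor $d^2$ and logarithms. This holds for each dataset separately.

The result has limits. The exponent of the logarithm is large and has not been optimized. The proof uses an analytic outer basis with at least $m$ frozen centers per unit, so it covers neither cubic outer splines nor an outer grid of constant size. It concerns training error and says nothing about generalization. We also do not know whether plain gradient descent succeeds at width $\tilde{\mathcal O}(\rho)$ when $\Delta\gg\rho$.

## A Proof of Proposition 3.1

Poisson summation gives

$$
\sum_{l\in\mathbb Z}\chi'(z-l)^2=\sqrt\pi\sum_{k\in\mathbb Z}\big(\tfrac12-\pi^2k^2\big)e^{-\pi^2k^2}\cos(2\pi kz)\in[0.88,0.89].
$$

For $|z|\le G-10$, the terms with $|l|>G$ sum to less than $0.01$. This bounds $h_i$.

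Put $u_j=\Gamma_{jj}^{1/2}\xi_jr_j(t)$, so that $\boldsymbol M\boldsymbol v=\eta\boldsymbol\Sigma^{1/2}\boldsymbol H\boldsymbol u$. By (3),

$$
2\mathcal L(t+1)=2\mathcal L(t)-2\eta\,\boldsymbol u^\top\boldsymbol H\boldsymbol u+\eta\sum_i\tau_i(\boldsymbol H\boldsymbol u)_i^2\le2\mathcal L(t)-(1.5-0.95^2)\,\eta\|\boldsymbol u\|_2^2 .
$$

Finally, $\eta\|\boldsymbol u\|_2^2=\sum_j\tau_j\xi_jr_j^2\ge2\tau\mathcal L(t)$. $\square$

## B Proof of Lemma 4.2 and Theorem 4.1

### B.1 Conventions and Difference Norms

Fix a $\kappa$-scattered $\alpha(0)$, so that every random variable is a function of $\beta$. After enlarging $L$ by a constant factor, we may take it to be an integer larger than any required absolute constant. Set

$$
\varepsilon=(\Lambda/m)^{1/4},\qquad\theta=\sqrt\varepsilon,\qquad\mu=\varepsilon\sqrt m,\qquad N=L^2,\qquad Q=L^6 .
$$

Then $\sqrt\Lambda=\varepsilon\mu$, $\Lambda/\mu=\varepsilon^2\mu$ and $1/\varepsilon\le\mu\le\sqrt m$.

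The letter $\ell$ denotes a quantity at most $(C\kappa L)^C$, where $C$ does not depend on the constant in (5). Only finitely many such exponents occur. Choosing the constant in (5) last, we may assume $\ell\theta\le1/40$ for all of them.

A *refinement* of an event $\mathcal E$ is an event $\mathcal E'\subseteq\mathcal E$ with

$$
\mathbb P(\mathcal E'^c)\le e^{CL^3}\big(\mathbb P(\mathcal E^c)+e^{-Q}\big).
$$

Intersecting $e^{\mathcal O(L^3)}$ refinements, or refining a bounded number of times, gives a refinement with another absolute constant. A chain of $\mathcal O(N)$ refinements with a common constant, starting from the whole space, fails with probability at most $e^{\mathcal O(L^5)-Q}\le\delta$.

A *site* is a pair $s=(p,l)$ with $|l|\le G$. There are at most $e^L$ sites. Any $X$ can be written uniquely as $X_0+\beta_s\,\partial_sX$, with $X_0$ and $\partial_sX$ independent of $\beta_s$. The operators $\partial_s$ commute, and we write $\partial_S=\prod_{s\in S}\partial_s$. For $0\le k\le6N$, define the random norm

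$$
|X|_k=\max_{|S|\le k}\frac{|\partial_SX|}{[S]},\qquad [S]=|S|!\,\mu^{-|S|}.
$$

In particular, $|X|_0=|X|$. The use of high-order differences is inspired by fluctuation averaging in random matrix theory (Erdős et al., 2013).

**Products.** Iterating $\partial_s(XY)=X\partial_sY+Y\partial_sX-2\beta_s\partial_sX\partial_sY$ gives

$$
|\partial_S(XY)|\le\sum_{S_1\cup S_2=S}2^{|S_1\cap S_2|}\,|\partial_{S_1}X|\,|\partial_{S_2}Y|. \tag{6}
$$

Let $|S|=r\le6N$. Sorting by $a=|S_1|$ and $o=|S_1\cap S_2|$, and using $\mu\ge2r^2$, we get

$$
\sum_{S_1\cup S_2=S}2^{|S_1\cap S_2|}[S_1][S_2]=\sum_{a,o}\binom ra\binom ao\frac{2^o\,a!\,(r-a+o)!}{\mu^{r+o}}\le[S]\sum_{a=0}^r\Big(1+\frac{2r}\mu\Big)^a\le c_*[S], \tag{7}
$$

where $c_*=3(6N+1)$. Hence $|XY|_k\le c_*|X|_k|Y|_k$.

**Composition.** The function $\chi'$ is entire. By Cauchy's estimate on a unit circle, all its Taylor coefficients at a real point $x$ are at most $Ce^{-|x|}$ in absolute value. If $|X|_k,|Y|_k\le\theta$, then $|X^r-Y^r|_k\le r(c_*\theta)^{r-1}|X-Y|_k$. Since $c_*\theta\le1/2$, summing the Taylor series gives

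$$
|\chi'(x+X)-\chi'(x+Y)|_k\le Ce^{-|x|}\,|X-Y|_k . \tag{8}
$$

### B.2 Cancellation with Weakly Dependent Coefficients

The next lemma adapts the dyadic argument of Bousquet et al. (2020), which sharpened Feldman & Vondrák (2019). We need it under hypotheses that hold only on an event, as in Kutin (2002).

**Lemma B.1.** *Let $A$ be a set of sites. Let $c_s>0$, $s\in A$, be constants with maximum $c_\infty$ and sum $c_1$. Suppose that on $\mathcal E$ we have $|X_s|\le c_s$ and $|\partial_{s'}X_s|\le c_s/\mu$ for all $s,s'\in A$. Then on a refinement of $\mathcal E$,*

$$
\Big|\sum_{s\in A}\beta_sX_s\Big|\le CQL\big(\sqrt{c_\infty c_1}+c_1/\mu\big).
$$

*Proof.* In Steps 1 and 2 we assume that all $c_s=1$.

**Step 1: Resampling a block.** Fix $X=X_s$ and a nonempty $D\subseteq A$. Condition on the signs outside $D$. Let $p_0$ be the conditional probability of $\mathcal E^c$, let $x_0$ be a conditional median of $X$, and put $u=2\sqrt{2Q|D|}/\mu$. Let $Y$ be $X$ clipped to $[x_0-3u,x_0+3u]$. Then $|\partial_{s'}Y|\le1/\mu+3u\mathbf 1_{\mathcal E^c}$ for $s'\in D$.

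Reveal the signs in $D$ one at a time. The Doob increments of $Y$ are $\beta_{s'}\mathbb E[\partial_{s'}Y\mid\text{past}]$. They are at most $2/\mu$ in absolute value unless $\mathbb P(\mathcal E^c\mid\text{past})>1/(3u\mu)$. By Doob's maximal inequality, the probability that this ever happens is at most $3u\mu p_0$. The condition is predictable, so we can delete the offending increments and apply Azuma's inequality. This gives

$$
\mathbb P(|Y-\mathbb EY|>u)\le p_1:=2e^{-Q}+3u\mu p_0 .
$$

If $p_1<1/2$, then $|x_0-\mathbb EY|\le u$, and so $\mathbb P(|X-x_0|>2u)=\mathbb P(|Y-x_0|>2u)\le p_1$. In every case this probability is at most $2p_1$. Now average over the conditioning. Resampling $D$ changes $X$ by at most $4u$, except with probability $8e^{-Q}+12u\mu\,\mathbb P(\mathcal E^c)$, where $u\mu\le e^{\mathcal O(L)}$.

**Step 2: Dyadic decomposition.** Split $A$ repeatedly into nearly equal halves, down to singletons. The resulting tree has depth $\mathcal O(L)$. Let $D^+$ be the parent of a block $D$. Fix an independent copy of $\beta$, and let $\beta^D$ use this copy on $D$ and $\beta$ elsewhere. Telescoping gives

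$$
\sum_s\beta_sX_s(\beta)=\sum_s\beta_s\big[X_s(\beta)-X_s(\beta^{\{s\}})\big]+\sum_{D\ne A}\sum_{s\in D}\beta_s\big[X_s(\beta^D)-X_s(\beta^{D^+})\big]+\sum_s\beta_sX_s(\beta^A).
$$

The first sum is at most $2|A|/\mu$ on $\mathcal E$.

In the second sum, $\beta^{D^+}$ is obtained from the uniform vector $\beta^D$ by resampling at most $2|D|$ signs. By Step 1, each bracket is at most $C\sqrt{Q|D|}/\mu$ outside its exceptional event. The brackets do not depend on the original signs in $D$. Hoeffding's inequality therefore bounds the sum over $s\in D$ by $CQ|D|/\mu$, with additional failure probability $2e^{-Q}$. Summing over blocks gives $CQL|A|/\mu$.

When $\beta^A\in\mathcal E$, Hoeffding's inequality likewise bounds the third sum by $\sqrt{2Q|A|}$. The total failure probability is at most $e^{\mathcal O(L)}(\mathbb P(\mathcal E^c)+e^{-Q})$.

**Step 3: General weights.** Let $A_a$ consist of the sites with $2^{-a-1}<c_s/c_\infty\le2^{-a}$. Then $|A_a|\le2^{a+1}c_1/c_\infty$ and $\sum_a2^{-a}c_\infty|A_a|\le2c_1$. Apply Step 2 to each nonempty class, and add the bounds $CQL\,2^{-a}c_\infty(\sqrt{|A_a|}+|A_a|/\mu)$. $\square$

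### B.3 Sums over Samples and Hidden Units

A *packet of size $R$ and order $k$ on $\mathcal E$* is an array $P_{pi}=\sum_l\beta_{pl}P_{pil}$, together with random coefficients that satisfy

$$
|P_{pil}|_k\le R\,e^{-|z^0_{pi}-l|}\quad\text{on }\mathcal E .
$$

For two packets, write $\langle P',P\rangle_i=\frac1m\sum_{p,j}K_{ij}P'_{pi}P_{pj}$.

**Lemma B.2.** *Let $P,P'$ be packets of sizes $R,R'$ and order $k\ge2$ on $\mathcal E$. On a refinement of $\mathcal E$, for all $p,i$,*

$$
\Big|\frac1{\sqrt m}\sum_jK_{ij}P_{pj}\Big|_{k-1}\le\ell\varepsilon R, \tag{9}
$$

$$
\Big|\langle P',P\rangle_i-\frac1m\sum_{p',l}P'_{p'il}P_{p'il}\Big|_{k-2}\le\ell\varepsilon RR' . \tag{10}
$$

*In particular, $|\langle P',P\rangle_i|_{k-2}\le\ell RR'$.*

*Proof.* Take $R=R'=1$ and fix $i$. There are $e^{\mathcal O(L^3)}$ choices of the indices and sets below, so the refinements obtained for them can be intersected.

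**Step 1: The sum over samples.** Put

$$
W_{pl}=\sum_jK_{ij}P_{pjl},\qquad c_{pl}=\sum_j|K_{ij}|e^{-|z^0_{pj}-l|}.
$$

Then $|W_{pl}|_k\le c_{pl}\le\kappa$ by (4), and $\sum_lc_{pl}\le C\Lambda$. Define $I_{pl'}=\sum_{l\ne l'}\beta_{pl}W_{pl}$. We also allow $l'=*$, meaning that no term is omitted. For $|S|\le k-1$,

$$
\partial_SI_{pl'}=\sum_{l\ne l',\,(p,l)\notin S}\beta_{pl}\,\partial_SW_{pl}+\sum_{l\ne l',\,(p,l)\in S}\big(\partial_{S\setminus\{(p,l)\}}W_{pl}-\beta_{pl}\,\partial_SW_{pl}\big).
$$

Lemma B.1, with weights $k[S]c_{pl}$, bounds the first sum by $\ell(\sqrt\Lambda+\Lambda/\mu)[S]\le\ell\varepsilon\mu[S]$. The second sum has at most $k$ terms, each at most $2\kappa\mu[S]$. Thus, on a refinement,

$$
|\partial_SI_{pl'}|\le\begin{cases}\ell\varepsilon\mu\,[S]&\text{if }S\text{ contains no site }(p,l)\text{ with }l\ne l',\\ \ell\mu\,[S]&\text{in all cases.}\end{cases} \tag{11}
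$$

Taking $l'=*$ and using $\mu/\sqrt m=\varepsilon$ proves (9).

**Step 2: Terms in which the signs square.** Let $J_{pl'}=P'_{pil'}I_{pl'}$. Since $\beta_{pl}^2=1$,

$$
\langle P',P\rangle_i=\frac1m\sum_{p,l}P'_{pil}W_{pl}+\frac1m\sum_{p,l'}\beta_{pl'}J_{pl'} . \tag{12}
$$

As $K_{ii}=1$, the term $j=i$ of $W_{pl}$ gives the main term in (10). For the terms $j\ne i$, use $\sum_le^{-|x-l|-|y-l|}\le Ce^{-|x-y|/2}$ and the last condition in (4). Their total has norm at most $\ell\sqrt{\Lambda/m}\le\ell\varepsilon$.

**Step 3: The sum over hidden units.** Fix $S$ with $|S|\le k-2$, and apply $\partial_S$ to $\sum_{p,l'}\beta_{pl'}J_{pl'}$.

At most $k$ units $p$ have a site in $S$. By (11), the product bound and $|\beta_{pl'}|_k=\mu$, these units contribute at most $\ell\mu^2[S]=\ell\varepsilon^2m[S]$.

For the remaining units, $\partial_S(\beta_{pl'}J_{pl'})=\beta_{pl'}\partial_SJ_{pl'}$. Group their sites into classes $A_o$ according to the offset $o=l'-\lfloor z^0_{pi}\rfloor$. Each class contains at most one site per unit. So for $s=(p,l')$ and $s'$ in $A_o$, every subset of $S\cup\{s'\}$ falls under the first case of (11). By (6) and (7),

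$$
|\partial_SJ_s|\le\ell\varepsilon\mu\,e^{-|o|}[S],\qquad|\partial_{s'}\partial_SJ_s|\le\ell\varepsilon\,e^{-|o|}[S].
$$

Lemma B.1 bounds the contribution of $A_o$ by $\ell\varepsilon\mu e^{-|o|}(\sqrt m+m/\mu)[S]\le\ell\varepsilon m\,e^{-|o|}[S]$. Summing over $o$ and dividing by $m$ shows that the last term of (12) has norm at most $\ell\varepsilon$. $\square$

### B.4 The Trajectory as a Fixed Point

Let $T=\lceil N/\tau\rceil$ and $B=L^4$. Consider arbitrary random arrays $U=(\zeta_{pi}(t),v_i(t))_{0\le t\le T}$, with

$$
\|U\|_{(k)}=\max_{p,i,t}\max\Big\{\frac{|\zeta_{pi}(t)|_k}{\theta},\ \frac{(t+1)|v_i(t)|_k}{B}\Big\}.
$$

Define $\Psi,\bar\Psi,\boldsymbol M,\boldsymbol H$ from such an array by the formulas of Section 3. Put $\boldsymbol E(t)=\boldsymbol M(t)-\operatorname{diag}(h)$. Define $F(U)=(\zeta^+,v^+)$ by

$$
\zeta^+_{pi}(t)=\sum_{t'<t}\frac1{\sqrt m}\sum_jK_{ij}\Psi_{pj}(t')v_j(t'),
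$$

$$
v^+_i(t)=\tau_i(1-\tau_ih_i)^tr_i(0)-\sum_{t'<t}\tau_i(1-\tau_ih_i)^{t-1-t'}\big(\boldsymbol E(t')\boldsymbol v(t')\big)_i .
$$

The equation $F(U)=U$ determines $\zeta(0),v(0),\zeta(1),v(1),\dots$ in turn. By (3), its unique solution is the gradient descent trajectory up to time $T$.

Since $(t+1)x(1-x)^t\le1$ on $[0,1]$ and $h_i\ge0.8$, we have

$$
\tau_i(1-\tau_ih_i)^t\le\frac{5}{4(t+1)}. \tag{13}
$$

**Lemma B.3.** *Let $2\le k\le6N$. Suppose that $\|U\|_{(k)},\|\tilde U\|_{(k)}\le1$ on $\mathcal E$.*

1. *If a random vector $\boldsymbol u$ satisfies $\max_j|u_j|_k\le R$ on $\mathcal E$, then on a refinement $|(\boldsymbol E(t)\boldsymbol u)_i|_{k-2}\le\ell\theta R$ for all $i$ and $t<T$. The same holds for $\boldsymbol E^\dagger=\boldsymbol\Sigma\boldsymbol E^\top\boldsymbol\Sigma^{-1}$.*
2. *If $\|U-\tilde U\|_{(k)}\le R$ on $\mathcal E$, then on a refinement $\|F(U)-F(\tilde U)\|_{(k-2)}\le R/2$.*

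*Proof.* Let $\Psi^0$ be the packet of size $C$ with the constant coefficients $\chi'(z^0_{pi}-l)$. By (8), $\Psi-\Psi^0$ and $\bar\Psi-\Psi^0$ are packets of size $C\theta$. Multiplying the coefficients of a packet by $u_i$ multiplies its size by at most $c_*R$.

For part 1, write

$$
(\boldsymbol M\boldsymbol u)_i=\langle\Psi^0,\Psi^0u\rangle_i+\langle\bar\Psi-\Psi^0,\Psi^0u\rangle_i+\langle\bar\Psi,(\Psi-\Psi^0)u\rangle_i .
$$

By Lemma B.2, the first term is $h_iu_i$ up to an error of norm $\ell\varepsilon R$, and the other two have norm at most $\ell\theta R$. Since $\Gamma$ is symmetric, $(\boldsymbol\Sigma\boldsymbol M^\top\boldsymbol\Sigma^{-1}\boldsymbol u)_i=\langle\Psi,\bar\Psi u\rangle_i$. The same argument therefore applies to $\boldsymbol E^\dagger$.

For part 2, let tildes denote quantities built from $\tilde U$. By (8), $\Psi-\tilde\Psi$ and $\bar\Psi-\tilde{\bar\Psi}$ are packets of size $C\theta R$. At time $t'$, the packet $\Psi v-\tilde\Psi\tilde v$ thus has size $\ell BR/(t'+1)$. Apply (9) and sum over $t'$, using $\log T=\mathcal O(L)$. The $\zeta$-components of $F(U)$ and $F(\tilde U)$ differ in norm by at most $\ell\varepsilon R=\ell\theta^2R\le\theta R/2$.

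For the $v$-components, use

$$
\boldsymbol E\boldsymbol v-\tilde{\boldsymbol E}\tilde{\boldsymbol v}=\boldsymbol E(\boldsymbol v-\tilde{\boldsymbol v})+\langle\bar\Psi-\tilde{\bar\Psi},\Psi\tilde v\rangle+\langle\tilde{\bar\Psi},(\Psi-\tilde\Psi)\tilde v\rangle .
$$

By part 1 and Lemma B.2, each entry at time $t'$ has norm at most $\ell\theta BR/(t'+1)$. Moreover,

$$
\sum_{t'<t}\frac1{(t-t')(t'+1)}=\frac2{t+1}\sum_{a=1}^t\frac1a\le\frac{CL}{t+1}.
$$

With (13), this shows that the $v$-components differ in norm by at most $\ell\theta BR/(t+1)\le BR/(2(t+1))$. $\square$

### B.5 Completing the Proof

**Step 1: An approximate trajectory.** By Hoeffding's inequality, all $|r_i(0)|\le1+C\sqrt Q$ on a refinement of the whole space. The first differences of $r_i(0)$ are at most $1/\sqrt m\le1/\mu$, and its higher differences vanish. By (13), $\|F(0)\|_{(6N)}\le1/4$.

Set $U^0=0$ and $U^{a+1}=F(U^a)$. Induction with part 2 of Lemma B.3 gives, after $N$ refinements,

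$$
\|U^{a+1}-U^a\|_{(6N-2a)}\le2^{-a-2}\qquad(0\le a\le N).
$$

At each stage, summing the previous bounds keeps the iterates in the ball of radius $1/2$, so the lemma applies. Hence $\bar U=U^N$ satisfies

$$
\|\bar U\|_{(4N)}\le\tfrac12,\qquad\|F(\bar U)-\bar U\|_{(0)}\le2^{-N}.
$$

All later events are contained in this one.

**Step 2: The linearization.** For fixed $\beta$, the map $F$ is smooth on a space of dimension $n_*=(T+1)(m+1)n=e^{\mathcal O(L)}$. Let $\mathcal D$ be its derivative at $\bar U$.

Suppose that $\|W\|_{(k)}\le R$ on an event, with $2\le k\le4N$. Apply part 2 of Lemma B.3 to $\bar U+uW$ and $\bar U$, and divide by $u$. The probability space is finite, so we can let $u\to0$ along a sequence for which the refinement is the same. On that refinement, $\|\mathcal DW\|_{(k-2)}\le R/2$.

Apply this $N$ times, starting from all the deterministic unit coordinate arrays. In the operator norm induced by $\|\cdot\|_{(0)}$, we obtain $\|\mathcal D^a\|\le n_*2^{-a}$ for $a\le N$. In particular $\|\mathcal D^N\|\le1/2$, and so

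$$
\|(I-\mathcal D)^{-1}\|=\Big\|(I-\mathcal D^N)^{-1}\sum_{a<N}\mathcal D^a\Big\|\le4n_* .
$$

**Step 3: The kernel along $\bar U$.** Build $\boldsymbol E(t)$ from $\bar U$, for $t<T$. Apply part 1 of Lemma B.3 a total of $2N$ times, starting from all the coordinate vectors. Every entry of $(\boldsymbol E^\dagger\boldsymbol E)^N$ is then at most $40^{-2N}$ in absolute value.

Let $\hat{\boldsymbol E}=\boldsymbol\Sigma^{-1/2}\boldsymbol E\boldsymbol\Sigma^{1/2}=\boldsymbol H-\operatorname{diag}(h)$. The matrix $\hat{\boldsymbol E}^\top\hat{\boldsymbol E}$ is similar to $\boldsymbol E^\dagger\boldsymbol E$. Therefore

$$
\|\hat{\boldsymbol E}(t)\|_2\le\Big(\operatorname{tr}(\boldsymbol E^\dagger\boldsymbol E)^N\Big)^{1/(2N)}\le\frac{n^{1/(2N)}}{40}\le\frac1{30}. \tag{14}
$$

We have used a chain of $\mathcal O(N)$ refinements, so Steps 1–3 hold together with probability at least $1-\delta$. The rest of the proof is deterministic.

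**Step 4: The true trajectory.** We use a Newton–Kantorovich argument. The first three derivatives of each $\psi_p$ are bounded by an absolute constant. Each of $m,n,\Lambda,T,B,1/\theta$ is at most $e^{\mathcal O(L)}$. Hence the second derivative of $F$ has norm at most $e^{\mathcal O(L)}$ on the unit ball of $\|\cdot\|_{(0)}$.

On the ball of radius $2^{-N/2}$, consider the map

$$
W\mapsto(I-\mathcal D)^{-1}\big(F(\bar U+W)-\bar U-\mathcal DW\big).
$$

Its value at $0$ has norm at most $4n_*2^{-N}$, and its Lipschitz constant is at most $e^{\mathcal O(L)}2^{-N/2}$. Since $N=L^2$, it is a contraction of this ball into itself. Its fixed point $W$ satisfies $F(\bar U+W)=\bar U+W$. By uniqueness, the gradient descent trajectory is within $2^{-N/2}$ of $\bar U$.

By Cauchy–Schwarz, $|\Gamma_{ij}|\le\sqrt{\Gamma_{ii}\Gamma_{jj}}$. So $\boldsymbol H(t)$ is a $Cn$-Lipschitz function of $(\zeta(t),\zeta(t+1))$, from the maximum norm to the spectral norm. With (14), the true trajectory satisfies $\|\hat{\boldsymbol E}(t)\|_2\le1/25$ for $t<T$. It also satisfies $|\zeta_{pi}(t)|\le3\theta/4$ for $t\le T$.

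**Step 5: All later times.** Let $t\ge T$, and assume that $\|\hat{\boldsymbol E}(t')\|_2\le1/20$ for all $t'<t$. Proposition 3.1 gives $\mathcal L(t')\le e^{-\tau t'/2}\mathcal L(0)$ for $t'\le t$, where $\mathcal L(0)\le n\xi_{\max}B^2$. By (3),

$$
\sum_{t'=T-1}^{t}|\zeta_{pi}(t'+1)-\zeta_{pi}(t')|\le C\Lambda\sum_{t'=T-1}^{t}\sqrt{\mathcal L(t')}\le e^{\mathcal O(L)-N/4}.
$$

This is less than $\theta/4$. By the Lipschitz bound, it also gives $\|\boldsymbol H(t)-\boldsymbol H(T-1)\|_2\le1/100$. Hence $\|\hat{\boldsymbol E}(t)\|_2\le1/20$, which closes the induction. This proves Lemma 4.2 and Theorem 4.1. $\square$

## C Proof of Theorem 4.4

### C.1 Proof of Lemma 4.3 (Initial Scattering)

We have $\|\boldsymbol a_i\|_2^2\le d$. By a Gaussian tail bound, the first condition in (4) fails with probability at most $\delta/4$.

**Case (a).** For $i\ne j$, the difference $z^0_{pi}-z^0_{pj}$ is Gaussian with standard deviation at least $\sigma\gamma$. Its absolute value is below $\log m$ with probability at most $\log m/(\sigma\gamma)$. So, except with probability $\delta/2$, the pre-activations of each unit are spaced by at least $\log m\ge1$. Geometric series then bound the two sums in (4) by $C\kappa_0$ and $C\kappa_0/\sqrt m$.

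**Case (b).** Fix $p$ and $i$. Because the grid resolves the data, $z^0_{pj}=\sum_cZ_c(x_{jc})$, where the $Z_c(x)$ are independent Gaussians for distinct pairs $(c,x)$ occurring in the data. Their standard deviations are at least $\sigma/\sqrt w\ge\Lambda$. This is a Gaussian form of simple tabulation hashing (Pătraşcu & Thorup, 2012).

Give sample $j$ the mass $|K_{ij}|/\kappa_0\le1$. The total mass is at most $\Lambda$. A *$c$-fiber* is a maximal set of samples that agree in coordinates $c+1,\dots,d$. Place each of its samples at the point $\sum_{c'\le c}Z_{c'}(x_{jc'})$. Let $L_1=\log(3mnd/\delta)$ and $u=8L_1$. We show by induction on $c$ that every $c$-fiber puts mass at most $(2u)^c$ in each half-open unit interval.

The $0$-fibers are singletons. For the inductive step, condition on the Gaussians of coordinates less than $c$, and assume the bound for $c-1$. A $c$-fiber is a union of $(c-1)$-fibers with independent shifts. Its mass in $[l,l+1)$ is therefore a sum of independent terms in $[0,(2u)^{c-1}]$. The mean $\bar m_l$ of this sum satisfies $\bar m_l\le1$ and $\sum_l\bar m_l\le\Lambda$.

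By the Chernoff bound, the mass exceeds $u(2u)^{c-1}$ with probability at most $(e\bar m_l/u)^u\le\bar m_le^{-u}$. Any unit interval is covered by two integer intervals, which completes the step. Summing over $l$, the fibers, $c$, $p$ and $i$, the failure probability is at most $mn^2d\Lambda e^{-u}\le\delta/4$.

On this event, both the second sum in (4) and

$$
Y_{pi}=\sum_{j\ne i}|K_{ij}|e^{-|z^0_{pi}-z^0_{pj}|/2}
$$

are at most $R=C\kappa_0(2u)^d$. Bounding the Gaussian density gives $\mathbb EY_{pi}\le2\sqrt w\Lambda/\sigma\le2\sqrt{\Lambda/m}$. The variables $\min(Y_{pi},R)$ are independent over $p$. By Hoeffding's inequality, their average is at most $2\sqrt{\Lambda/m}+R\sqrt{L_1/m}$ for every $i$, except with probability $ne^{-2L_1}\le\delta/4$. This gives the last condition in (4). $\square$

### C.2 Proof of Lemma 4.5 (Balancing)

For $b=(c,\nu)$ and $b'=(c',\nu')$, set $|b-b'|=|\nu-\nu'|$ if $c=c'$, and $|b-b'|=\infty$ otherwise. Write $V_j=V(\{j\})$, so that $|V_j|\le dw$. For a nonnegative vector $q=(q_b)$, let $\underline q_j=\min_{b\in V_j}q_b$.

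The definition of $\rho$ gives $\#\{j:\underline q_j>u\}\le\rho\,\#\{b:q_b>u\}$ for every $u\ge0$. Integrating in $u$ yields $\sum_j\underline q_j\le\rho\|q\|_1$. Define the monotone map

$$
(\mathcal Tq)_b=\frac1{6dw\rho}\sum_{b'}2^{-|b-b'|}\sum_{j:\,b'\in V_j}\underline q_j .
$$

Since $\sum_b2^{-|b-b'|}\le3$, it satisfies $\|\mathcal Tq\|_1\le\|q\|_1/2$.

Start from $q^0_b=\max_{b'\in V([n])}2^{-|b-b'|}$, which has $\|q^0\|_1\le3dwn$, and iterate $q^{a+1}=q^0+\mathcal Tq^a$. The iterates increase and have $\ell_1$ norm at most $6dwn$. Within $6dwn$ steps we therefore reach $q=q^a$ with $\|q^{a+1}-q^a\|_1\le1$.

For $b\in V([n])$ we have $q^0_b=1$, and so $(\mathcal Tq)_b\le q_b$. For these $b$,

$$
1\le q_b\le6dwn,\qquad\sum_{j:\,b\in V_j}\underline q_j\le6dw\rho\,q_b . \tag{15}
$$

Adjacent entries of $q$ differ by a factor of at most 2, because this is true of $q^0$ and of every vector in the range of $\mathcal T$.

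Set $\omega^*_b=1/q_b$. Each coordinate satisfies $1/w\le\sum_\nu\phi_\nu(x_{jc})^2\le1$, so (15) gives $1/(6w^2n)\le\Gamma_{jj}\le d$.

Let $q_{jc}$ be the least $q_b$ among the $b\in V_j$ that belong to coordinate $c$. The other such entries are at most $2^{w-1}q_{jc}$. With $c_w=w2^{w-1}$, it follows that

$$
\Gamma_{jj}\ge\frac1{c_w}\sum_c\frac1{q_{jc}}\ge\frac1{c_w\underline q_j},\qquad0\le\Gamma_{ij}\le\sum_c\frac1{q_{jc}} .
$$

Hence $\kappa_0\le c_w$. Finally, (15) and $\sum_ba_{ib}=d$ give

$$
\sum_jK_{ij}\le c_w\sum_b\frac{a_{ib}}{q_b}\sum_{j:\,b\in V_j}\underline q_j\le6wc_w\,d^2\rho .\qquad\square
$$

### C.3 Completing the Proof

For parts 1 and 2, take $\omega^*$ from Lemma 4.5. In part 1, $\tau_j=\Gamma_{jj}/d$ lies in $[1/(6w^2dn),1]$. In part 2, $\tau_j=1$ and $1\le\xi_j\le6w^2dn$.

In part 3, $d/w\le\Gamma_{jj}\le d$ and $0\le\Gamma_{ij}\le d$. Hence $\tau_j\in[1/w,1]$, $\kappa_0\le w$, and

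$$
\sum_jK_{ij}\le\frac wd\sum_ba_{ib}\sum_ja_{jb}\le w\Delta .
$$

In all three cases $L\le C_wL_0$. The stated widths thus imply $m\ge3w\Lambda$, as well as (5) with the value of $\kappa$ from Lemma 4.3. Apply that lemma to $\alpha(0)$, and then Theorem 4.1 to the independent signs $\beta$. $\square$

## D Proofs of Theorem 4.6 and Corollary 4.7

**Theorem 4.6, part 1.** Let $S$ attain $\rho$. The outputs on $S$ are a $C^1$ function of $m|V(S)|<|S|$ coefficients. The image of such a map is null in $\mathbb R^S$.

**Theorem 4.6, part 2.** We use a standard cell count. Each $\psi_p$ is $C$-Lipschitz, and $|\psi_p|\le1/(8\sqrt m)$ outside $[-G-Cm,G+Cm]$. So $R\le(3mG)^C$ cut points divide the line into intervals on which $\psi_p$ varies by at most $1/(4\sqrt m)$.

The cut points and the samples in $S$ define at most $nR$ half-spaces in $\mathbb R^{V(S)}$. These have at most $(nR+1)^{|V(S)|}$ membership patterns. Therefore the output vectors on $S$ are covered by at most

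$$
(nR+1)^{m|V(S)|}\le e^{|S|/16}
$$

balls of radius $1/4$ in the maximum norm.

Suppose that an output vector has mean squared error at most $1/16$. Then the center of its ball is within Euclidean distance $\sqrt{|S|}/2$ of the labels. Its signs thus disagree with the labels in at most $|S|/4$ places. For a fixed center, Hoeffding's inequality bounds the probability of this by $e^{-|S|/8}$. A union bound finishes the proof. $\square$

**Corollary 4.7.** Let $S_c$ be the set of values that coordinate $c$ takes on $S$. The inputs are distinct, so $|S|\le\prod_c|S_c|$. For a resolving grid, the inequality of arithmetic and geometric means gives

$$
|V(S)|\ge\sum_c|S_c|\ge d\,|S|^{1/d}.
$$

Hence $\rho\le n^{1-1/d}/d$. Take $\sigma=m$ and the least integer $G$ allowed by Assumption 3. Then $L_0=\mathcal O(\log(3mnd/\delta))$, and Theorem 4.4 gives the upper bound.

For the lower bound, take $n$ points from a product grid with $\lceil n^{1/d}\rceil$ values per coordinate. The outputs are a $C^1$ function of the values of the inner functions on this grid. There are at most $2md\,n^{1/d}<n$ such values, so the image is null in $\mathbb R^n$. $\square$
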